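\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\AF}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dec}{\mathcal{DEC}}
\newcommand{\Ssp}{\mathcal{SSP}}
\newcommand{\kSsp}{k\mathcal{SSP}}
\newcommand{\Att}{\mathtt{Att}}

\title{Simplifying the Complexity Proofs for Attack Inference\\ under Gradual Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradual semantics turns initial weights and attacks into acceptability degrees. Attack inference asks whether some attack relation produces prescribed degrees from prescribed weights. For the case where all weights and degrees are given, Oren and Yun showed that this problem is NP-complete under the weighted h-categoriser and card-based semantics, and polynomial under the weighted max-based semantics. We give a simpler proof of their theorem, with numbers encoded as rationals. The main step is to make the weights a constant multiple of the degrees, so that every argument poses the same subset-sum question. One short reduction then covers both hard semantics, and it needs no auxiliary argument, no analysis of self-attacks and no quadratic equation. Combined with a theorem of Wojtczak, it also shows that both problems stay NP-complete when numerators and denominators are written in unary.
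\end{abstract}

\section{Introduction}

Abstract argumentation evaluates arguments by looking at the attacks between them \cite{dung}. In the weighted setting each argument starts with an initial weight, and a \emph{gradual semantics} lowers this weight to a final acceptability degree according to the strength of the attackers. Three standard examples are the weighted h-categoriser, max-based and card-based semantics \cite{abdv,adv}.

The computation can also be run backwards. One may look for weights that give a desired outcome on a fixed graph \cite{analytical,libman}, or for attacks that give desired degrees from fixed weights. Oren and Yun \cite{oy} classified the second problem when all weights and degrees are known. It is NP-complete for the h-categoriser and card-based semantics. For the max-based semantics it is polynomial, and linear if arithmetic and set lookups have unit cost.

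The bulk of their proof consists of two reductions from subset-sum problems. Each creates one argument per number, together with an extra argument of weight $1$ whose degree encodes the target. That degree is not one of the input numbers, so the extra argument must be prevented from attacking itself. Each reduction does so by solving a quadratic equation and tuning a scaling constant to its root.

In this paper we reprove the whole classification without that step. We place the target in the \emph{ratio} of weight to degree, and use the same ratio for every argument. No extra argument is then needed. Every possible attacker stands for an input number, so a self-attack is as legitimate as any other attack. The two hard semantics differ only in the value of the ratio. The proof uses two outside facts: the semantics are well defined, and subset-sum is NP-complete.

Section~\ref{sec:background} recalls the semantics and the subset-sum problems. Section~\ref{sec:infer} contains the proof. Section~\ref{sec:solutions} draws two further consequences from the reduction, and Section~\ref{sec:discussion} compares our argument with earlier work.

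\section{Background}
\label{sec:background}

\begin{definition}
A \emph{weighted argumentation framework} $\AF=\langle\A,\D,w\rangle$ consists of a finite set $\A$ of arguments, a set $\D\subseteq\A\times\A$ of attacks, and initial weights $w:\A\to[0,1]$. We write $\Att(a)=\{b\mid(b,a)\in\D\}$.
\end{definition}

The three semantics differ only in how they aggregate a set of attackers. For $B\subseteq\A$ and $v:\A\to[0,1]$, let $B^*=\{b\in B\mid w(b)>0\}$ and
\[
\varphi_{HC}(B,v)=\sum_{b\in B}v(b),\qquad
\varphi_{MB}(B,v)=\max_{b\in B}v(b),\qquad
\varphi_{CB}(B,v)=|B^*|+\frac{1}{|B^*|}\sum_{b\in B^*}v(b),
\]
where a maximum or mean over the empty set is $0$.

\begin{definition}
\label{def:semantics}
The weighted \emph{h-categoriser} ($x=HC$), \emph{max-based} ($x=MB$) and \emph{card-based} ($x=CB$) semantics assign to $a\in\A$ the degree $\sigma_x^\AF(a)=\lim_{j\to\infty}v_j(a)$, where
\[
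v_0=w,\qquad v_{j+1}(a)=\frac{w(a)}{1+\varphi_x(\Att(a),v_j)}.
\]
\end{definition}

These limits exist for every framework \cite[Theorems 7, 12 and 17]{adv}.

An instance of the \emph{subset-sum problem} $\Ssp$ consists of positive integers $m_1,\dots,m_n$ and $T$. It asks for a set $I\subseteq\{1,\dots,n\}$ with $\sum_{i\in I}m_i=T$, and it is NP-complete \cite[Problem SP13]{gj}. In the variant $\kSsp$, the input also contains an integer $1\le k\le n$, and we require $|I|=k$.

The usual padding shows that $\kSsp$ is NP-hard as well. Replace an $\Ssp$ instance by the $2n$ numbers $m_1+1,\dots,m_n+1,1,\dots,1$, with target $T+n$ and $k=n$. The sums of exactly $n$ of these numbers are precisely the values $n+\sum_{i\in I}m_i$ for $I\subseteq\{1,\dots,n\}$, so the answer is unchanged.

\section{Inferring Attacks}
\label{sec:infer}

We study the \emph{complete} problem of \cite{oy}, in which nothing but the attack relation is unknown. Input numbers are rationals, with numerator and denominator written in binary.

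\begin{problem}
For $x\in\{HC,MB,CB\}$, an instance of $\Dec_c^x$ is a finite set $\A$ with functions $w,S:\A\to[0,1]$. A \emph{solution} is a set $\D\subseteq\A\times\A$ for which $\sigma_x^{\langle\A,\D,w\rangle}=S$. Does a solution exist?
\end{problem}

We first replace the limit by a system of equations. This characterisation is known (see Section~\ref{sec:discussion}), and we include a short proof.

\begin{lemma}
\label{lem:local}
A set $\D$ is a solution if and only if, for every $a\in\A$, the set $B=\Att(a)$ satisfies
\begin{equation}
\label{eq:local}
w(a)=S(a)\bigl(1+\varphi_x(B,S)\bigr).
\end{equation}
Hence a solution exists if and only if, for every $a\in\A$, some $B\subseteq\A$ satisfies \eqref{eq:local}.
\end{lemma}

\begin{proof}
Fix $\D$ and regard the equations as a system in the unknown $S$. Passing to the limit in Definition~\ref{def:semantics} shows that $\sigma_x^\AF$ satisfies it, so it suffices to show that no other function does.

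Suppose that $u\ne v$ both satisfy it. Both vanish exactly where $w$ does. Let $r>1$ be the largest of the ratios $u(a)/v(a)$ and $v(a)/u(a)$ with $w(a)>0$. By symmetry, we may assume $v(a)=r\,u(a)>0$ for some $a$. Put $B=\Att(a)$. Since $u\le rv$ everywhere and $r>1$, each of the three formulas gives $\varphi_x(B,u)\le r\,\varphi_x(B,v)$. We obtain the contradiction
\[
w(a)=u(a)\bigl(1+\varphi_x(B,u)\bigr)<r\,u(a)\bigl(1+\varphi_x(B,v)\bigr)=w(a).
\]
The last claim follows because the sets $\Att(a)$ can be chosen independently of one another.
\end{proof}

\begin{proposition}
\label{prop:mb}
$\Dec_c^{MB}$ is polynomial. If numbers, arithmetic and set operations have unit cost, as in \cite{oy}, it is decidable in $O(n)$ time and space, where $n=|\A|$.
\end{proposition}

\begin{proof}
As $B$ varies, $\varphi_{MB}(B,S)$ takes exactly the values in $L=\{0\}\cup\{S(b)\mid b\in\A\}$. By Lemma~\ref{lem:local}, it is enough to check that $w(a)=0$ whenever $S(a)=0$, and that $w(a)/S(a)-1\in L$ whenever $S(a)>0$. This takes $O(n)$ arithmetic operations, insertions and lookups, each of polynomial bit cost.
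\end{proof}

We now treat the other two semantics together.

\begin{proposition}
\label{prop:hard}
$\Dec_c^{HC}$ and $\Dec_c^{CB}$ are NP-complete.
\end{proposition}

\begin{proof}
Both problems are in NP by Lemma~\ref{lem:local}: guess $\D$ and check \eqref{eq:local} in exact rational arithmetic.

For hardness, start from an instance of $\Ssp$ if $x=HC$, and of $\kSsp$ if $x=CB$. Let $\A=\{1,\dots,n\}$ and $N=(n+2)\max\{T,m_1,\dots,m_n\}$, and set
\begin{equation}
\label{eq:reduction}
S(i)=\frac{m_i}{N},\qquad w=(1+t)\,S,\qquad\text{where}\quad
t=\begin{cases}T/N&\text{if }x=HC,\\ k+T/(kN)&\text{if }x=CB.\end{cases}
\end{equation}
These numbers are computable in polynomial time. All degrees and weights lie in $(0,1]$, because $S(i)\le1/(n+2)$ and $1+t\le n+2$.

For every argument, \eqref{eq:local} is now the same equation $\varphi_x(B,S)=t$. By Lemma~\ref{lem:local}, a solution exists if and only if some $B\subseteq\{1,\dots,n\}$ satisfies this equation.
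\begin{itemize}
\item For $x=HC$, multiplying the equation by $N$ turns it into $\sum_{i\in B}m_i=T$.
\item For $x=CB$, the equation fails for $B=\emptyset$, and otherwise reads
\[
|B|+\frac{\sum_{i\in B}m_i}{|B|\,N}=k+\frac{T}{kN}.
\]
Both fractions lie in $(0,1)$. Comparing integer and fractional parts, we see that it holds if and only if $|B|=k$ and $\sum_{i\in B}m_i=T$.
\end{itemize}
In each case, this is the question we started from.
\end{proof}

\begin{example}
Take the numbers $2,3,5$ with $T=8$ and, for the card-based semantics, $k=2$. Then $N=40$, and Table~\ref{tab:example} lists the two instances. The degrees of $B=\{2,3\}$ have sum $0.2$ and mean $0.1$, so $\D=\{2,3\}\times\A$ solves both. It contains two self-attacks.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Argument $i$ & $m_i$ & $S(i)$ & $w(i)$ for $HC$ ($t=0.2$) & $w(i)$ for $CB$ ($t=2.1$)\\
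\hline
1 & 2 & 0.050 & 0.06 & 0.1550\\
2 & 3 & 0.075 & 0.09 & 0.2325\\
3 & 5 & 0.125 & 0.15 & 0.3875\\
\hline
\end{tabular}
\caption{The reduction applied to the numbers $2,3,5$ with target $8$.}
\label{tab:example}
\end{table}

Propositions~\ref{prop:mb} and~\ref{prop:hard} together are the full classification of \cite[Propositions 1--3]{oy}. Nothing below is needed for it.

\section{Identifying Solutions}
\label{sec:solutions}

By Lemma~\ref{lem:local}, a solution is found by choosing a set of attackers for each argument separately, which is how the solvers of \cite[Section 4]{oy} work. Our reduction shows that two natural restrictions do not make this task tractable for the hard semantics.

\subsection{Acyclic Solutions}

In the instances \eqref{eq:reduction} every argument must be attacked, so every solution contains a cycle. The solvable instances built in \cite{oy} have acyclic solutions. This feature is not part of their theorem, but it is easy to recover.

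\begin{corollary}
$\Dec_c^{HC}$ and $\Dec_c^{CB}$ remain NP-complete if $\D$ must be acyclic, or if it must have no self-attacks.
\end{corollary}

\begin{proof}
Both restrictions can be checked in polynomial time. Append the number $T+1$ to the subset-sum instance; no subset of sum $T$ can use it. Apply \eqref{eq:reduction} to the enlarged instance, let $z$ be the argument of the new number, and reset $w(i)=S(i)$ for all $i\ne z$. For $i\ne z$, only $B=\emptyset$ now satisfies \eqref{eq:local}. For $z$, the sets satisfying \eqref{eq:local} are still the solutions of the subset-sum instance, and none contains $z$. So the answer is unchanged and every solution is acyclic.
\end{proof}

\subsection{Small Numerators and Denominators}

Oren and Yun remark that clearing denominators yields integers too large for dynamic programming. Unless $\mathrm{P}=\mathrm{NP}$, no other pseudo-polynomial method exists either. We use a theorem of Wojtczak \cite[Corollary 2]{wojtczak}: subset-sum over non-negative rationals is NP-complete even when all numerators and denominators are written in unary.

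\begin{corollary}
$\Dec_c^{HC}$ and $\Dec_c^{CB}$ remain NP-complete when all numerators and denominators are written in unary.
\end{corollary}

\begin{proof}
In Wojtczak's problem we may discard zero items and assume $T>0$. Neither the padding in Section~\ref{sec:background} nor the proof of Proposition~\ref{prop:hard} uses the integrality of the $m_i$ or of $T$. Since a maximum just selects one of its entries, every number they output is obtained by a bounded number of arithmetic operations from $n$ and the input numbers. Its numerator and denominator are therefore polynomially bounded in the unary input length.
\end{proof}

\section{Discussion and Future Work}
\label{sec:discussion}

The only earlier proof of the classification known to us is that of Oren and Yun \cite{oy}, and our comparisons refer to its arXiv version. We keep several of their ideas: the choice of $\Ssp$ and $\kSsp$, the encoding of numbers as scaled degrees, the NP certificate, the lookup test for the max-based semantics, and the observation that under the card-based semantics the weight and degree determine the number of attackers.

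What is new is the choice $w=(1+t)S$. In \cite{oy}, the self-attack of the extra argument is excluded for the h-categoriser by scaling with $0.4$ and comparing a degree with $(\sqrt5-1)/2$. For the card-based semantics it is excluded by scaling with
\[
\frac{\sqrt{k^2+2k+4/k+1}-k-1}{3}
\]
and comparing a degree with the fixed point of $y\mapsto1/(1+k+y/k)$. Both computations disappear here, and the separate forward and backward verifications become one equivalence per semantics. We also prove the two auxiliary facts that \cite{oy} uses without proof, namely Lemma~\ref{lem:local} and the hardness of $\kSsp$.

Two details are repaired along the way. The constant displayed above is irrational already for $k=1$, so it would need a rational substitute in a reduction with binary output, whereas \eqref{eq:reduction} is rational. Also, the lookup test printed in \cite{oy} omits the empty set of attackers, and so rejects a single argument with $w=S=1$. The element $0$ of our set $L$ covers that case.

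The other ingredients come from the literature on gradual semantics. Uniqueness of the fixed point, which is the content of Lemma~\ref{lem:local}, was shown by Pu et al.\ \cite{pu} for the unweighted h-categoriser and extended to weighted semantics in \cite{abdv,adv,analytical,libman}. Comparing two fixed points at their extreme ratio is a classical device for positive operators \cite{kras}, and the convergence proof in \cite{analytical} tracks a similar ratio. The idea of choosing small degrees first and reading the weights off \eqref{eq:local} is used in \cite{analytical,libman} to infer weights on a fixed graph. We apply it when the graph is unknown.

Our argument relies on all degrees being given, since this is what makes the choices of attackers independent. It therefore does not address the conjecture of \cite{oy} that the max-based problem becomes NP-complete when some weights and degrees are missing.

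\section{Conclusions}

We have given a short proof that the complete attack inference problem is polynomial for the weighted max-based semantics and NP-complete for the weighted h-categoriser and card-based semantics. With weights proportional to degrees, the two hard problems are subset-sum and its fixed-cardinality variant after rescaling. Both remain hard when solutions must be acyclic, and when the input fractions are written in unary.

\end{document}
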